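# Globally Convergent Koopman Modeling of Position and Attitude Dynamics through the Painlevé Property: a Case Study for the Heavy Top

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical Koopman models of the rigid body are obtained by truncating chains of Lie derivatives. For an asymmetric body, these truncations generically diverge after a finite time. This work shows that the divergence disappears when the observables are multiplied by one auxiliary scalar, which is divided out in the readout. The state matrix remains nilpotent and nothing is tuned to the operating range. Chains of length $N$ have error at most $(C/N)^{N/2}$ on every finite horizon, uniformly over bounded initial states and integrally bounded inputs. For an asymmetric body, no Koopman model with linear readout converges faster than geometrically, whatever its dictionary.

The scope of the construction is then determined. A control-affine system with polynomial drift admits such a model, with error $N^{-cN}$ for a fixed $c>0$, if and only if its free motions are meromorphic of finite order in complex time. The proof shows that every such drift has a tau function generated by a polynomial in the state. In a case study, the heavy top is shown to admit a globally convergent model of this form exactly in the cases of Euler, Lagrange and Kovalevskaya. Among models with nilpotent state matrix and one division, the least dimension for accuracy $\varepsilon$ has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ in these three cases, and $\log(1/\varepsilon)$ in all others.

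## 1 Introduction

Koopman methods replace a nonlinear drift by the linear evolution of a family of observables. When the plant is known, the observables can be generated by repeated differentiation, as was done for a quadrotor in [2]. Martini, Valavanis and Stefanovic [1] carried out this program for the whole Newton–Euler system, without cancelling the gyroscopic term by feedback. Their model has six nilpotent Jordan blocks and a state dependent input matrix. Their bounds on the observables grow factorially, and their simulations show that, after a certain time, adding observables increases the error. The cause is that the unforced truncation is a Taylor polynomial in time, while the motion has complex poles. This leaves open whether a single chain of observables can represent the forced rigid body on all horizons, and for which other plants this is possible.

An exact finite model is not available. Sah and Keshavan [3] prove that no finite dimensional drift-invariant space contains an attitude entry, and they construct a fixed bilinear model with a bounded residual. For general systems, Jungers and Tabuada [4] close the chain of Lie derivatives by a linear relation, and Boreale and Collodi [5] give convergence conditions for Carleman truncations. The range of Carleman models has been enlarged by switching between charts [6], and by conformal resummation with a parameter restricted by the initial state [7]. Within one chart, these methods predict the state by linear combinations of observables. Theorem 3 below shows that, for the asymmetric body, such predictions converge at best geometrically.

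In this paper the differentiation procedure of [1] is applied to homogeneous coordinates $(\tau,\tau x)$, where $\tau$ is chosen to vanish at the complex poles of the motion. Theorem 1 gives the resulting rigid body model. Theorem 2 characterizes the polynomial drifts for which a suitable $\tau$ exists. Theorem 3 provides lower bounds over arbitrary dictionaries, and Theorem 4 classifies the heavy tops.

Writing solutions as quotients of entire functions goes back to Weierstrass and Painlevé and underlies Hirota's method, where the denominator is found equation by equation [8]. Here its existence, with a polynomial generator, is proved in general, and it is shown to give convergent models under arbitrary integrable inputs. The link between fast rational approximation and single-valuedness is due to Gonchar [9]. The use of Hankel minors to propagate such approximation in parameters follows Sadullaev [10]. Plurisubharmonic estimates for zeros depending on parameters belong to the theory presented in [11].

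Section 2 fixes notation and recalls the classical results that are used. Section 3 presents the rigid body model, whose derivation is completed in the Appendix. Section 4 contains the convergence analysis and Section 5 the comparison with other models. The case study is in Section 6, and Section 7 concludes.

## 2 Notation and Background Information

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and $\langle x\rangle=1+|x|$. The skew matrix $S(a)$ satisfies $S(a)b=a\times b$, and $r(A)$ is the spectral radius of $A$. Positive constants $c,C$ may change from line to line and never depend on the size of a model. The order of a meromorphic function is its Nevanlinna order. Zeros and poles are counted with multiplicity.

The plants considered are
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^d, \tag{1}$$
where $f$ is a real polynomial field of degree at most $\delta+1$, $\delta\ge1$, and $G$ is locally Lipschitz. The *free motion* from $x\in\mathbb C^d$ is the germ
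$$\phi(t,x)=\sum_{k\ge0}a_k(x)t^k,\qquad a_k=\frac{L_f^kx}{k!},\qquad \deg a_k\le\delta k+1, \tag{2}$$
together with its analytic continuations. When one component $y$ of $\phi$ is fixed, $a_k$ denotes the corresponding component.

An *operating range* $(K,T,U)$ consists of the trajectories of (1) on $[0,T]$ that stay in the compact set $K$ and satisfy $\int_0^T|u|\,dt\le U$.

### 2.2 Position and Attitude Dynamics

In principal axes, let $J=\operatorname{diag}(J_1,J_2,J_3)>0$. With the body frame position $z=R^\top p$ used in [1], the Newton–Euler equations are
$$\begin{aligned}
J\dot\nu&=M-S(\nu)J\nu, & \dot R&=RS(\nu),\\
\dot v&=F/m-S(\nu)v-gR^\top\mathbf e_3,\qquad & \dot z&=v-S(\nu)z .
\end{aligned} \tag{3}$$
This is a system (1) with $x=(\nu,R,v,z)\in\mathbb R^{18}$ and $u=(F,M)$. Bounds on $x(0)$ and $\int_0^T|u|\,dt$ confine its trajectories to a compact set. Put $c_1=(J_2-J_3)/J_1$ and define $c_2,c_3$ cyclically. Free motion then satisfies $\dot\nu_1=c_1\nu_2\nu_3$ and its cyclic permutations.

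### 2.3 Koopman Models

A *model* of dimension $n$ is
$$\dot Y=AY+B(Y)u,\qquad Y(0)=\Psi(x(0))\in\mathbb R^n, \tag{4}$$
with a constant matrix $A$ and an arbitrary map $\Psi$. Its readout is *linear* if $\hat x_i=C_iY$, and a *quotient* if $\hat x_i=C_iY/C_0Y$, for constant rows $C_i$. Adding a constant coordinate makes a linear readout a quotient. The error is the supremum of $|\hat x-x|$ over the trajectories and times considered. Lifted linear models, lifted bilinear models and Carleman truncations all have the form (4).

### 2.4 Results from Function Theory

**(F1) Remez inequality** ([12], combined with the Bernstein–Walsh inequality). If $E\subset\mathbb R^d$ is bounded and has positive measure, every complex polynomial $P$ satisfies
$$|P(x)|\le (C\langle x\rangle)^{\deg P}\sup_E|P|,\qquad x\in\mathbb C^d .$$
The constant depends only on a ball containing $E$ and a lower bound for the measure of $E$.

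**(F2) Two constants theorem.** Fix a plane domain, a segment in it and a compact subset. There is $\theta\in(0,1)$ such that any holomorphic function bounded by $1$ on the domain, and by $\varepsilon\le1$ on the segment, is bounded by $\varepsilon^\theta$ on the compact subset. This also holds for Banach space valued functions.

**(F3) Hadamard's theorem** [13]. Let $y=\sum a_kt^k$ converge near $0$. Let $R_n\le\infty$ be the radius of the largest disc about $0$ in which $y$ is meromorphic with fewer than $n$ poles. Then
$$h_n:=\limsup_{k\to\infty}\big|\det(a_{k+i+j})_{0\le i,j<n}\big|^{1/k}=(R_1\cdots R_n)^{-1}.$$

**(F4) Rothstein's theorem** [14]. Let $y(t,x)$ be holomorphic on $D\times\Omega$, with $D$ a disc and $\Omega$ a polydisc. If every $y(\cdot,x)$ extends meromorphically to a larger concentric disc $D'$, then $y$ extends meromorphically to $D'\times\Omega$.

## 3 Koopman Attitude & Position Dynamics

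### 3.1 Observables in Homogeneous Coordinates

A *gauge* is an integer $\ell\ge1$ together with a real polynomial $q(x)$. It appends to (1) the $\ell$ auxiliary states
$$\dot\tau=w_1\tau,\qquad \dot w_j=w_{j+1}\quad(1\le j<\ell),\qquad w_\ell:=q(x), \tag{5}$$
with $\tau(0)=1$ and $w_j(0)=0$ for $j<\ell$. Thus $\tau>0$ along every real trajectory.

Let $\xi=(x,\tau,w_1,\dots,w_{\ell-1})$, and let $L$ be the Lie derivative along the extended drift. The observables are the polynomials
$$\psi_k=L^k(\tau,\tau x)\in\mathbb R^{1+d}.$$
Writing $\tau_k=L^k\tau$, and $w_k=L_f^{k-\ell}q$ for $k\ge\ell$, the Leibniz rule gives
$$\tau_{k+1}=\sum_{j=0}^k\binom kj w_{j+1}\tau_{k-j},\qquad
\psi_k=\Big(\tau_k,\ \sum_{j=0}^k\binom kj\tau_{k-j}L_f^jx\Big). \tag{6}$$
Along every trajectory, $\dot\psi_k=\psi_{k+1}+B_k(\xi)u$, where $B_k=(\partial_x\psi_k)G$. The truncation at length $N\ge\ell$ is
$$\dot Y_k=Y_{k+1}+B_k(\hat\xi)u\quad(0\le k<N),\qquad Y_N=0,\qquad Y_k(0)=\psi_k(\xi(0)). \tag{7}$$

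The estimate $\hat\xi$ is decoded from the model state. First, $Y_0=(\hat\tau,\hat\tau\hat x)$. Then $\hat w_1,\dots,\hat w_{\ell-1}$ are found successively from the first relation in (6), with $\tau_k$ replaced by the first entry of $Y_k$. Only division by $\hat\tau$ occurs.

The state matrix of (7) consists of $d+1$ nilpotent Jordan blocks. The gauge $\ell=1$, $q=0$ gives the plain chain of Lie derivatives, as in [1].

### 3.2 Koopman Based Position and Attitude Dynamics

**Theorem 1.** *For the rigid body (3), with any inertia, take*
$$\ell=2,\qquad q=-\tfrac13\left(c_2c_3\nu_1^2+c_3c_1\nu_2^2+c_1c_2\nu_3^2\right). \tag{8}$$
*For every operating range there is $C$ such that, for all sufficiently large $N$, the model (7) is defined on $[0,T]$ and has error at most $(C/N)^{N/2}$.*

The proof, given in the Appendix, verifies the hypothesis of Proposition 1 below. The model itself does not depend on $K$, $T$ or $U$.

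As in [1], one may track only $(\nu,z,v,R^\top\mathbf e_3)$. The seven chains of $\tau,\tau\nu,\tau z$ then suffice. Their first three levels determine $\tau,w_1,\nu,z,Lz,L^2z$, and
$$v=Lz+S(\nu)z,\qquad gR^\top\mathbf e_3=-L^2z-S(L\nu)z-S(\nu)(Lz+v).$$
Lemma 2 below applies with this decoder. Hence the same estimate holds with one Jordan block more than in [1].

## 4 Convergence and Boundary Analysis

### 4.1 Bounds on the Observables

For a given gauge, define near $t=0$
$$\Theta(t,x)=\exp\sum_{k\ge\ell}L_f^{k-\ell}q(x)\frac{t^k}{k!}.$$
It is characterized by $\log\Theta=O(t^\ell)$ and $\partial_t^\ell\log\Theta=q(\phi(t,x))$. Solving (5) along a free motion gives
$$\mathcal H(t,\xi):=\sum_{k\ge0}\psi_k(\xi)\frac{t^k}{k!}
=\tau\exp\Big(\sum_{j=1}^{\ell-1}w_j\frac{t^j}{j!}\Big)\,\Theta(t,x)\,\big(1,\phi(t,x)\big). \tag{9}$$
For $\beta>0$ with $\beta\ge\ell-1$, consider the following condition.

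**(H$_\beta$)** For all $x$ in a subset of $\mathbb R^d$ of positive measure, $\Theta$ and $\Theta\phi$ are entire in $t$ and bounded by $\exp(C_x(1+|t|^\beta))$.

**Lemma 1.** *Under* (H$_\beta$)*, on every bounded set of complex $\xi$,*
$$|\psi_k(\xi)|/k!\le(C/k)^{k/\beta},\qquad k\ge1. \tag{10}$$

*Proof.* By (9) and Cauchy's estimate on $|t|=k^{1/\beta}$, inequality (10) holds on a set of real $\xi$ of positive measure, with $C$ depending on $\xi$. So, for some integer $j$, the closed set of real $|\xi|\le j$ where (10) holds for all $k$ with $C=j$ has positive measure. Since $\deg\psi_k=O(k)$, (F1) extends the bound to any bounded complex set, at the cost of a factor $C^k$. ∎

### 4.2 Forced Dynamics

The next lemma shows that only free motions need to be approximated. It rests on the nonlinear variation of constants formula. The symbol $D$ denotes differentiation in $\xi$.

**Lemma 2.** *Consider a system $\dot\xi=\tilde f(\xi)+\tilde G(\xi)u$ of type (1), an operating range $(K,T,U)$, and a closed ball $K'$ containing $K$ in its interior. Let $H$ be smooth on $[0,T]\times K'$ with $\partial_tH=DH\,\tilde f$, and put $h=H(0,\cdot)$. Let $\kappa$ be smooth near $h(K)$, with $\kappa(h(\xi))=\xi$ on $K$.*

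*Suppose that $\Psi$ is smooth, that $A$ and $\Pi$ are matrices, and that $P(t,\xi)=\Pi e^{At}\Psi(\xi)$ satisfies*
$$|P-H|+|DP-DH|\le\eta\quad\text{on }[0,T]\times K'.$$
*If $\eta\le\eta_0$, the model*
$$\dot Y=AY+D\Psi(\hat\xi)\tilde G(\hat\xi)u,\qquad \hat\xi=\kappa(\Pi Y),\qquad Y(0)=\Psi(\xi(0))$$
*is defined on $[0,T]$ and satisfies $|\hat\xi-\xi|\le C\eta$. The constants $C,\eta_0>0$ are independent of $A$, $\Pi$, $\Psi$ and the dimension.*

*Proof.* Differentiate $H(t-s,\xi(s))$ in $s$, and apply linear variation of constants to the model. This gives
$$\begin{aligned}
h(\xi(t))&=H(t,\xi(0))+\int_0^tDH(t-s,\xi(s))\,\tilde G(\xi(s))u(s)\,ds,\\
\Pi Y(t)&=P(t,\xi(0))+\int_0^tDP(t-s,\hat\xi(s))\,\tilde G(\hat\xi(s))u(s)\,ds .
\end{aligned}$$
Let $e(t)=|\Pi Y(t)-h(\xi(t))|$. There is $e_0>0$ such that $e\le e_0$ implies $\hat\xi\in K'$ and $|\hat\xi-\xi|\le Ce$. While $e\le e_0$, replace $P$ by $H$ in the second identity and use the Lipschitz continuity of $DH\,\tilde G$ to obtain
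$$e(t)\le C\eta+C\int_0^t|u(s)|\,e(s)\,ds .$$
Gronwall's inequality gives $e\le C\eta\exp(CU)$, which is less than $e_0$ for small $\eta$. The forcing term of the model therefore remains integrable, and the solution and the estimate continue up to $T$. ∎

**Proposition 1.** *Under* (H$_\beta$)*, on every operating range, the model (7) has error at most $(C/N)^{N/\beta}$ for all sufficiently large $N$.*

*Proof.* By (5), the extended trajectories stay in a compact subset of $\{\tau>0\}$. By Lemma 1, $\mathcal H$ is entire, and termwise differentiation gives $\partial_t\mathcal H=L\mathcal H$. Apply Lemma 2 with $H=(\partial_t^j\mathcal H)_{0\le j<\ell}$, with $\Pi$ selecting the first $\ell$ levels, and with the decoder of Section 3.1. Block $j$ of $H-P$ is
$$\sum_{k\ge N}\psi_k\,\frac{t^{k-j}}{(k-j)!}.$$
By (10) and Cauchy's estimate in $\xi$, one can take $\eta=(C/N)^{N/\beta}$. ∎

### 4.3 Existence of a Gauge

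**Theorem 2.** *For a system (1) and $0\le\rho<\infty$, the following are equivalent.*

*(a) For a set of real initial states of positive measure, the free motion is meromorphic on $\mathbb C$ of order at most $\rho$.*

*(b) The same holds for every complex initial state.*

*(c) There is one gauge such that, for every $\beta>\rho$ and every operating range, the model (7) has error at most $(C/N)^{N/\beta}$ for some $C$ and all sufficiently large $N$.*

*In (c) one can take $\ell=\lfloor\rho\rfloor+1$ and $\deg q\le\ell\delta$.*

*Proof.* Clearly (b) implies (a).

Assume (c), and take $u=0$ and a real $x$ with $f(x)\ne0$. Write the Taylor coefficients of $(\Theta,\Theta\phi)$ as $(b_k,b'_k)$. For small fixed $t>0$ the partial sums of $\Theta$ are bounded, so (c) gives
$$\Big|\sum_{k<N}\big(b_k'-b_k\phi(t,x)\big)t^k\Big|\le(C/N)^{N/\beta}.$$
Subtracting consecutive sums yields a bound of the same form for $b'_N-b_N\phi(t,x)$. Using two times at which $\phi$ takes different values bounds $b_N$ and $b_N'$ separately. Hence $\Theta$ and $\Theta\phi$ are entire of order at most $\beta$, for every $\beta>\rho$. Equilibria satisfy the conclusion trivially, so (a) follows.

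Now assume that (a) holds on a set $E$. Put $\ell=\lfloor\rho\rfloor+1$ and fix $\beta\in(\rho,\ell)$.

*Step 1: counting poles for all complex states.* Fix a component $y$ of $\phi$ and use the notation of (F3). For $x\in E$, the order assumption gives $R_n(x)\ge c_xn^{1/\beta}$ for all $n$. Therefore, for some integer $j$, the Borel set
$$E_j=\{x\in\mathbb R^d:\ |x|\le j,\ \ h_n(x)\le j^n\,n!^{-1/\beta}\text{ for all }n\}$$
has positive measure.

Fix $n$. For large $k_0$, on a subset of $E_j$ of at least half its measure, the determinant in (F3) is at most $(2j^nn!^{-1/\beta})^k$ for all $k\ge k_0$. This determinant is a polynomial in $x$ of degree at most $n(\delta(k+2n)+1)$. Apply (F1), whose constant is the same for every $n$, and let $k\to\infty$:
$$h_n(x)\le C^n\langle x\rangle^{\delta n}\,n!^{-1/\beta},\qquad x\in\mathbb C^d .$$
Since $R_n^{-n}\le h_n$, it follows that $R_n(x)\ge c\,n^{1/\beta}\langle x\rangle^{-\delta}$. Thus every $y(\cdot,x)$ is meromorphic on $\mathbb C$, and its number of poles in $|t|<r$ is at most
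$$C\big(\langle x\rangle^\delta r\big)^\beta . \tag{11}$$

*Step 2: a common denominator.* By (F4), $\phi$ is meromorphic on $\mathbb C\times\mathbb C^d$. Every effective divisor on $\mathbb C^{1+d}$ is the divisor of an entire function. Choose an entire $\Delta(t,x)$ whose divisor is the maximum of the polar divisors of the components of $\phi$. Since $\phi$ is holomorphic near $t=0$, one can normalize $\Delta(0,x)=1$.

The functions $\Delta$ and $\Delta\phi$ are entire, and their common zero set has dimension at most $d-1$. Its projection to $\mathbb C^d$ has measure zero. For $x$ outside this projection, each zero of $\Delta(\cdot,x)$ is a pole, of the same multiplicity, of some component of $\phi(\cdot,x)$. So (11) bounds the number of zeros for a dense set of $x$, and by Hurwitz's theorem for all $x$.

List these zeros as $t_n(x)$, by increasing modulus. Then $|t_n(x)|\ge c\,n^{1/\beta}\langle x\rangle^{-\delta}$. As $\ell>\beta$,
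$$s(x)=\sum_nt_n(x)^{-\ell}\quad\text{satisfies}\quad |s(x)|\le C\langle x\rangle^{\ell\delta}. \tag{12}$$

*Step 3: $s$ is a polynomial on $\mathbb R^d$.* Near $t=0$ write $\log\Delta=\sum_{k\ge1}\alpha_k(x)t^k$. The coefficients $\alpha_k$ are entire. Define
$$I_k(r,x)=\frac1{2\pi}\int_0^{2\pi}\log|\Delta(re^{i\vartheta},x)|\cos(k\vartheta)\,d\vartheta .$$
Jensen's formula and its analogue for the higher Fourier coefficients [15] give
$$I_0=\sum_{|t_n|<r}\log\frac r{|t_n|},\qquad
\frac{2\ell}{r^\ell}I_\ell=\operatorname{Re}\Big[\ell\alpha_\ell+\sum_{|t_n|<r}\Big(t_n^{-\ell}-\frac{\bar t_n^{\,\ell}}{r^{2\ell}}\Big)\Big].$$
Both functions $I_0\pm I_\ell$ are plurisubharmonic in $x$, because they are integrals of $\log|\Delta|$ against the nonnegative weights $1\pm\cos\ell\vartheta$. By (11), locally uniformly in $x$,
$$2\ell r^{-\ell}(I_0\pm I_\ell)=\pm\operatorname{Re}(\ell\alpha_\ell+s)+O(r^{\beta-\ell}).$$
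Letting $r\to\infty$ shows that both $\operatorname{Re}s$ and $-\operatorname{Re}s$ are plurisubharmonic. Hence $\operatorname{Re}s$ is harmonic on $\mathbb R^{2d}$. By (12) and Liouville's theorem, it is a polynomial of degree at most $\ell\delta$.

Since $f$ is real, the divisor of $\Delta$ is invariant under conjugation, so $s$ is real on $\mathbb R^d$. Define the gauge polynomial by
$$q(x)=-(\ell-1)!\,s(x),\qquad x\in\mathbb R^d .$$

*Step 4: identification of $\Theta$.* For real $x$, form the canonical product
$$\Theta_*(t,x)=\prod_n\Big(1-\frac t{t_n}\Big)\exp\sum_{k=1}^{\ell-1}\frac{t^k}{k\,t_n^k}.$$
By (11) and $\ell-1<\beta<\ell$, it is entire of order at most $\beta$. It satisfies $\log\Theta_*=O(t^\ell)$ and
$$\partial_t^\ell\log\Theta_*=-(\ell-1)!\sum_n(t_n(x)-t)^{-\ell}.$$
Let $t$ be small and real, and let $x'$ range over a small complex ball about $x$. The map $(t',x')\mapsto(t'-t,\phi(t,x'))$ is biholomorphic onto its image, and by the group law it leaves $\phi$ invariant. It therefore preserves the divisor of $\Delta$. So the zeros associated with $\phi(t,x)$ are exactly the numbers $t_n(x)-t$.

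It follows that $\partial_t^\ell\log\Theta_*=q(\phi(t,x))$, that is, $\Theta_*=\Theta$. In particular $\Theta(\cdot,x)$ has the same zeros as $\Delta(\cdot,x)$, and $\Theta\phi$ is entire.

For $x\in E$, both factors of $\Theta\phi$ have order at most $\beta$. The gauge does not depend on $\beta$, so $\Theta$ and $\Theta\phi$ have order at most $\rho$. Thus (H$_\beta$) holds for every $\beta>\rho$. Proposition 1 gives (c), and Lemma 1 together with (9) gives (b). ∎

### 4.4 Convergence without a Rate

For motions that do not settle, convergence at all times already forces meromorphy.

**Proposition 2.** *Let a real free motion be bounded for $t\ge0$ and have no limit as $t\to\infty$. Suppose that, for some gauge, the readout of (7) converges to it at every $t\ge0$ as $N\to\infty$. Then $\Theta$ and $\Theta\phi$ are entire in $t$ for this initial state.*

*Proof.* Let $b_k\in\mathbb R^{1+d}$ be the Taylor coefficients of $(\Theta,\Theta\phi)$, and suppose that the radius of convergence is less than some $t_1<\infty$. Then $|b_k|t_1^k$ is unbounded. Hence there are infinitely many $n$ with $b_n\ne0$ and $|b_{n-j}|\le|b_n|t_1^j$ for $0\le j\le n$.

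Along a subsequence, the polynomials $\sum_{j\le n}b_{n-j}\zeta^j/|b_n|$ converge on $|\zeta|<1/t_1$ to a holomorphic function $\Phi=(\Phi_0,\Phi_1)$, with $\Phi_0$ scalar and $|\Phi(0)|=1$. At $\zeta=1/t$, each of these polynomials is a nonzero multiple of $Y_0(t)$ for $N=n+1$. Therefore
$$\Phi_1(1/t)=\Phi_0(1/t)\,\phi(t,x),\qquad t>t_1 .$$
So $\Phi_0\not\equiv0$, and for large $t$ the motion agrees with a function meromorphic at infinity. Being bounded, it has a limit, which is a contradiction. ∎

## 5 Comparison with Other Koopman Models

The following bounds use only free motions. They therefore hold for every choice of input matrix.

**Theorem 3.** *Let $E\subset\mathbb R^d$ be bounded and of positive measure, and let the free motions from $E$ exist on $[0,T]$, $T>0$. Suppose that a model of dimension $n\ge2$ reproduces them with error $\varepsilon$. The following hold with $C$ depending only on $f,E,T$.*

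*(i) If some complex free motion has a pole and the readout is linear, then $\varepsilon\ge e^{-Cn}$.*

*(ii) If some complex free motion is multivalued and the readout is a quotient, then $\varepsilon\ge e^{-C(n+r(A))}$.*

*(iii) If $f$ has a complex zero at which its Jacobian is not nilpotent, the readout is a quotient, and $A$ is nilpotent, then $\varepsilon\ge e^{-Cn\log n}$.*

*In (ii) and (iii), the matrix $A$ and the readout may even depend on the initial state, with $r(A)$ replaced by its supremum.*

Let $x_*$ be the initial state, or the zero, named in the hypothesis. Assume $\varepsilon\le1$. Fix a complex ball $\mathcal B$ containing $E$ and the closed unit ball about $x_*$. After rescaling time, $T\ge1$ and $\phi$ is holomorphic and bounded for $|t|\le2$, $x\in\mathcal B$. In particular $|a_k|\le C2^{-k}$ on $\mathcal B$. Write $\|\cdot\|$ for the supremum over $|t|\le1$, and $\|\cdot\|_2$ for the Euclidean norm of the Taylor coefficients.

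### 5.1 Linear Readouts

*Proof of (i).* Let $y$ be a component that has a pole $t_0$ along the motion from $x_*$. Let $V$ be the space of bounded functions on $E$ in the span of the entries of $\Psi$, so that $\dim V\le n$. The class of $y(t,\cdot)$ in $\ell^\infty(E)/V$ has norm at most $\varepsilon$ for $t\in[0,1]$. By (F2) and Cauchy's estimate, every $a_k$ is within $C\varepsilon^\theta$ of $V$.

Any $n+1$ elements of $V$ are dependent. Hence there is $P=\sum_{k=0}^n\gamma_ka_k$ with $\max|\gamma_k|=1$ and $|P|\le Cn\varepsilon^\theta$ on $E$. By (F1), the function
$$P(\phi(t,x_*))=\sum_{k=0}^n\gamma_k\,\partial_t^ky(t,x_*)/k!$$
is at most $C^n\varepsilon^\theta$ on a small circle about $t_0$.

Let $\sum_{l=1}^\mu b_l(t_0-t)^{-l}$, with $b_\mu\ne0$, be the principal part of $y(\cdot,x_*)$. Set $\gamma_k=0$ for $k>n$. Cauchy's estimate for the coefficient of $(t_0-t)^{-k-\mu}$ gives
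$$\Big|\sum_{l=1}^\mu b_l\binom{k+\mu-1}{l-1}\gamma_{k+\mu-l}\Big|\le C^n\varepsilon^\theta,\qquad0\le k\le n .$$
The ratios of these binomial coefficients to the one with $l=\mu$ are bounded in $k$. So $|\gamma_k|\le C^n\varepsilon^\theta+C\max_{j>k}|\gamma_j|$. Downward induction yields $1\le C^n\varepsilon^\theta$. ∎

The proof uses only that each prediction is a linear combination of $n$ fixed functions of the initial state. It therefore also covers time dependent linear resummations.

### 5.2 Quotient Readouts

Fix a component $y$. Call a state $x$ *$(N,\eta)$-approximable* if there are polynomials $P$ and $Q\neq0$ in $t$, of degree at most $N$, with $\|Qy(\cdot,x)-P\|\le\eta\|Q\|$. For an integer $b\ge4$, put
$$\mathcal T(x)=\big(a_{j-i}(x)\big)_{2N\le j<bN,\ 0\le i<2N}.$$

**Lemma 3.** *If every $x\in E$ is $(N,\eta)$-approximable, then all $2N\times2N$ minors of $\mathcal T$ are at most $C_b^{N^2}\eta^N$ on $\mathcal B$.*

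*Proof.* The matrix $\mathcal T$ multiplies a polynomial of degree below $2N$ by $y$ and retains the coefficients with indices in $[2N,bN)$. Its norm is at most $\|y\|\le C$.

Let $x\in E$ and $\deg Z<N$. Since $\deg PZ<2N$,
$$|\mathcal T(QZ)|\le\|Z(Qy-P)\|_2\le\eta\|Q\|\,\|Z\|\le4^N\eta\|QZ\|_2 .$$
The last step uses the Mahler measure $\mathrm M$, which is multiplicative and satisfies $2^{-\deg Q}\|Q\|\le \mathrm M(Q)\le\|Q\|_2$.

Thus at least $N$ singular values of $\mathcal T$ are at most $4^N\eta$, and the minors are at most $C^{N^2}\eta^N$ on $E$. They are polynomials in $x$ of degree at most $2N(\delta bN+1)$, so (F1) completes the proof. ∎

To apply the lemma, put $n_*=n+r(A)$. For $x\in E$, let $Q(t)=C_0e^{At}Y(0)$ and $P(t)=C_ie^{At}Y(0)$ be the denominator and numerator of the prediction of $y$. Newton interpolation at the eigenvalues $\lambda_j$ of $A$ gives
$$e^{At}=\sum_{k<n}e_k(t)\prod_{j=1}^k(A-\lambda_jI),\qquad |e_k(t)|\le e^{r(A)|t|}\frac{|t|^k}{k!},$$
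where $e_k(t)$ is a divided difference of $\lambda\mapsto e^{\lambda t}$. Also $|C_0A^jY(0)|=|Q^{(j)}(0)|\le n^j\|Q\|$ for $j<n$. Consequently
$$|Q(t)|\le e^{2n_*|t|}\|Q\|, \tag{13}$$
and the same holds for $P$.

By (F2) on $|t|<2$, inequality (13) implies $\|P\|\le C^{n_*}\max_{[0,1]}|P|$. On $[0,1]$ one has $|P|\le C|Q|$ and $|Qy-P|\le\varepsilon|Q|$. Another application of (F2) gives
$$\|P\|\le C^{n_*}\|Q\|,\qquad \|Qy-P\|\le C^{n_*}\varepsilon^\theta\|Q\|. \tag{14}$$

*Proof of (iii).* Here $P$ and $Q$ are polynomials of degree below $n$. Lemma 3 applies with $N=n$, $b=4$ and $\eta=C^n\varepsilon^\theta$.

Let $\mathbf v$ be a unit eigenvector of the Jacobian at $x_*$, with eigenvalue $\lambda\ne0$. Choose for $y$ a component $l$ with $\mathbf v_l\ne0$. For $k\ge1$,
$$a_k(x_*+\zeta\mathbf v)=\zeta\,\mathbf v_l\lambda^k/k!+O(\zeta^2).$$
Reversing the columns turns $\mathcal T$ into $(a_{1+i+j})_{0\le i,j<2N}$. So the coefficient of $\zeta^{2N}$ in $\det\mathcal T(x_*+\zeta\mathbf v)$ has modulus
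$$|\mathbf v_l|^{2N}|\lambda|^{4N^2}\prod_{j<2N}\frac{j!}{(2N+j)!}\ \ge\ (CN)^{-4N^2}.$$
The product is obtained by multiplying row $i$ of $(1/(1+i+j)!)$ by $(2N+i)!$, which reduces its determinant to a Vandermonde determinant. Cauchy's estimate on $|\zeta|=1$ and Lemma 3 now give $\eta\ge(CN)^{-4N}$, which proves (iii). ∎

*Proof of (ii).* Continue the motion from $x_*$ around a loop based at $0$ that changes its germ. By uniqueness of solutions, its value at $0$ changes. So some component $y_*=y(\cdot,x_*)$ and its continuation $\tilde y$ satisfy $|y_*-\tilde y|\ge c$ on a disc $|t|\le r_0<1$.

Following Gonchar [9], first observe that there is $\omega>0$ such that all polynomials $P,Q$ of degree below $2N$ satisfy
$$\|Qy_*-P\|\ge e^{-\omega N}\|Q\|. \tag{15}$$
Indeed, normalize $\|Q\|=1$ and suppose that the left side equals $\eta'\le1$. Then $\|P\|\le C$, so $P$ and $Q$ are at most $C^N$ near the loop. Applying (F2) along a fixed chain of discs covering the loop gives $|Q\tilde y-P|\le C^N(\eta')^{\theta}$ on $|t|\le r_0$, for some fixed $\theta\in(0,1)$. Subtraction gives $c|Q|\le C^N(\eta')^\theta$ on that disc. Since $\max_{|t|\le r_0}|Q|\ge r_0^{2N}$, (15) follows.

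Next suppose that every state of $E$ is $(N,\eta)$-approximable. By Lemma 3 and the Cauchy–Binet formula, the least singular value of $\mathcal T(x_*)$ is at most $C_b^N\eta^{1/2}$. Let $Q$, with $\|Q\|_2=1$, be a corresponding singular vector, and let $P$ be the part of $Qy_*$ of degree below $2N$. The coefficients of $Qy_*$ with index at least $bN$ have total modulus at most $C2^{(2-b)N}$. By (15),
$$e^{-\omega N}\le C_b^N\eta^{1/2}+C2^{(2-b)N}.$$
Fixing $b$ sufficiently large gives, for some $\omega'>0$,
$$\eta\ge e^{-\omega'N}\qquad\text{for all }N\ge1. \tag{16}$$

Finally, return to the numerator and denominator in (14). By (13), the $k$th Taylor coefficient of $Q$ is at most $(2en_*/k)^k\|Q\|$, and similarly for $P$. Truncate both at degree $N=\lceil\Lambda n_*\rceil$, where $\Lambda\ge4e$. The truncation of $Q$ has norm at least $\|Q\|/2$. Hence every state of $E$ is $(N,\eta)$-approximable with
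$$\eta=C^N(\varepsilon^\theta+\Lambda^{-N}),$$
where $C$ is independent of $\Lambda$. For a sufficiently large fixed $\Lambda$, (16) yields $\varepsilon\ge e^{-Cn_*}$. ∎

### 5.3 Application to the Rigid Body

**Corollary 1.** *Let the three moments of inertia be distinct. Fix $T>0$, $U\ge0$ and a compact set of initial states of (3) whose angular velocities fill a set of positive measure. Require error at most $\varepsilon$ on $[0,T]$ for these states and all inputs with $\int_0^T|u|\,dt\le U$. As $\varepsilon\to0$:*

- *the least dimension of a model with nilpotent $A$ and quotient readout has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and the model of Theorem 1 attains this order;*
- *every model with linear readout has dimension at least $c\log(1/\varepsilon)$.*

*Proof.* The upper bound is Theorem 1. For the lower bounds, choose one initial state for each angular velocity and apply Theorem 3 to Euler's equations for $\nu$. Their motions have poles, as shown in the Appendix. At the equilibrium $\nu=\mathbf e_1$, the Jacobian has the nonzero eigenvalues $\pm\sqrt{c_2c_3}$. ∎

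## 6 Heavy Top Koopman Formulation

### 6.1 Model

When the body turns about a fixed point, gravity couples the attitude back into the angular velocity. Let $\Gamma=R^\top\mathbf e_3$, and let $\chi$ be $mg$ times the body frame position of the center of mass. On $\mathbb R^3\times\mathbb S^2\subset\mathbb R^6$,
$$J\dot\nu=M-S(\nu)J\nu+\Gamma\times\chi,\qquad\dot\Gamma=-S(\nu)\Gamma . \tag{17}$$
Up to the choice of principal axes, the classical cases are:

- Euler: $\chi=0$;
- Lagrange: $J_1=J_2$ and $\chi_1=\chi_2=0$;
- Kovalevskaya: $J_1=J_2=2J_3$ and $\chi_3=0$.

Two classical facts about the free motion are used.

**(T1)** In these three cases, for almost every real initial state, $\nu$ and $\Gamma$ are rational expressions in exponentials and theta functions whose arguments are affine in $t$ [16, 18, 19]. In particular, they are meromorphic of order at most $2$.

**(T2) Lyapunov's theorem** [17, 18]. For all other $J>0$ and $\chi\in\mathbb R^3$, some solution with initial state in $\mathbb C^6$ is multivalued in complex time.

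### 6.2 Classification

**Theorem 4.** *For the heavy top (17), the following are equivalent.*

*(a) It is an Euler, Lagrange or Kovalevskaya top.*

*(b) For some gauge, the model (7) converges to every real free motion at every time $t\ge0$.*

*(c) For some $T>0$ and some bounded subset of $\mathbb R^3\times\mathbb S^2$ of positive measure, there are models with quotient readout, dimensions $n\to\infty$ and $r(A)=O(n)$, whose errors on the free motions from that set satisfy $\varepsilon_n^{1/n}\to0$.*

*In these cases one gauge, with $\ell=3$ and $\deg q\le3$, gives error at most $(C/N)^{N/\beta}$ for large $N$, on every operating range and for every $\beta>2$.*

*Moreover, fix $T>0$, $U\ge0$ and a compact set $E\subset\mathbb R^3\times\mathbb S^2$ of positive measure. Let $n(\varepsilon)$ be the least dimension of a model with nilpotent $A$ and quotient readout that has error at most $\varepsilon$ on $[0,T]$, for all initial states in $E$ and all torques with $\int_0^T|M|\,dt\le U$. Then, as $\varepsilon\to0$,*
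$$n(\varepsilon)\asymp
\begin{cases}
\log(1/\varepsilon)/\log\log(1/\varepsilon)&\text{in the three classical cases},\\
\log(1/\varepsilon)&\text{in all other cases.}
\end{cases}$$

*Proof.* If $(\nu(t),\Gamma(t))$ is a free motion, so is $(\alpha\nu(\alpha t),\alpha^2\Gamma(\alpha t))$. Letting $\alpha$ range over $[1/2,1]$ turns a set of positive measure in $\mathbb R^3\times\mathbb S^2$ into one in $\mathbb R^6$. A model for the first motion gives a model for the second, with no larger error, on replacing $A$ by $\alpha A$ and scaling the numerators. Thus Theorem 2(a) can be checked on $\mathbb R^3\times\mathbb S^2$, and parts (ii) and (iii) of Theorem 3 apply there.

If (a) holds, (T1) and Theorem 2 with $\rho=2$ and $\delta=1$ give (b) and the stated error bound.

Assume (b). The free flow preserves volume and the energy, whose sublevel sets are compact. Its equilibria satisfy $\nu\parallel\Gamma$ and form a null set. By Poincaré recurrence, almost every motion is bounded and has no limit. Proposition 2 shows that the Taylor coefficients of $(\Theta,\Theta\phi)$ satisfy $|b_k(x)|^{1/k}\to0$ almost everywhere. By Egorov's theorem, this convergence is uniform on a bounded set of positive measure. On that set, $\Theta$ is bounded away from zero for $t\in[0,1]$. Hence the truncations (7) satisfy (c).

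If (a) fails, (T2) and Theorem 3(ii) exclude (c). They also give $n(\varepsilon)\ge c\log(1/\varepsilon)$.

In the classical cases, the upper bound on $n(\varepsilon)$ follows from the error estimate, since $n=7N$. The lower bound follows from Theorem 3(iii), using one of two equilibria in $\mathbb R^6$:

- If $\chi=0$, the Jacobian at $(\mathbf e_1,0)$ has the eigenvalues $\pm i$.
- If $\chi\ne0$, linearization at $(0,\chi)$ gives $\ddot\nu=-J^{-1}S(\chi)^2\nu$. This matrix has positive trace, so the Jacobian is not nilpotent.

It remains to prove $n(\varepsilon)=O(\log(1/\varepsilon))$ for every top. The forced trajectories stay in a compact set, and the free flow is complete on $\mathbb R^6$. Uniformly for $x$ in a ball, $\phi$ and $D\phi$ are holomorphic and bounded on a complex neighborhood of $[0,T]$. Write the Chebyshev partial sum of $\phi(\cdot,x)$ as $\sum_{k<N}\Psi_k(x)t^k/k!$. It approximates $\phi$, together with its derivative in $x$, within $Ce^{-cN}$. Apply Lemma 2 with $H=\phi$, with $\kappa$ the identity and with $A$ the block shift. After adding a constant coordinate, this gives a model of dimension $6N+1$ with error $Ce^{-cN}$. ∎

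## 7 Conclusions

The finite validity time of the analytical rigid body model is removed by one additional chain of observables and one division. The resulting model is independent of the operating range and converges for all integrable forces and torques. For an asymmetric body, its dimension has optimal order within its class and is asymptotically smaller than that of any model with linear readout. For polynomial drifts, convergence of this construction at a rate $N^{-cN}$ is equivalent to meromorphy of finite order of the free motion. For the heavy top, convergence at all times singles out the three classical integrable cases.

The results concern prediction in exact arithmetic, with constants that depend on the operating range. Numerical conditioning and closed loop design are not analyzed. It remains open whether the dependence on $r(A)$ can be removed from Theorem 3(ii), and which meromorphic flows of infinite order admit a convergent gauge.

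## Appendix: Proof of Theorem 1

By Proposition 1, it suffices to verify (H$_2$) for the gauge (8). Along a free motion, let $\dot W=WS(\nu)$ and $W(0)=I$. Then
$$R=R(0)W,\qquad v=W^\top\big(v(0)-gtR(0)^\top\mathbf e_3\big),$$
$$z=W^\top\big(z(0)+tv(0)-\tfrac12gt^2R(0)^\top\mathbf e_3\big).$$
These formulas hold on all of $\mathbb R^{18}$. It is therefore enough to show, for almost every $\nu(0)$, that $\Theta$, $\Theta\nu$ and $\Theta W$ are entire and bounded by $\exp(C(1+|t|^2))$. This is implicit in Jacobi's solution of the free top, and a direct verification follows.

**Two equal moments.** Let $J_1=J_2$. Then $c_3=0$ and $\nu_3$ is constant, so $q$ is constant along the motion and $\Theta=e^{qt^2/2}$. Differentiation shows that
$$W=\exp\big(tS(J\nu(0)/J_1)\big)\exp\big(tc_1\nu_3S(\mathbf e_3)\big).$$
Hence $W$ and $\nu$ are entire of exponential type, which proves the claim. In this case the gauge $\ell=1$, $q=0$ also works.

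**Three distinct moments.** Choose complex square roots $b_i^2=c_i$. Put $y_1=b_2b_3\nu_1$, and define $y_2,y_3$ cyclically. Then $\dot y_1=y_2y_3$, cyclically, and
$$X:=-q=\tfrac13(y_1^2+y_2^2+y_3^2).$$
The numbers $e_i=X-y_i^2$ are constant, have sum zero, and satisfy $\dot X^2=4\prod_i(X-e_i)$. For almost every $\nu(0)$ they are distinct and $\dot X(0)\ne0$. Then $X=\wp(t-t_0)$, where $\wp$ is the Weierstrass function of some lattice $\mathcal L$.

The identities $(\log\sigma)''=-\wp$ and $\wp-e_i=(\sigma_i/\sigma)^2$ [20, Ch. XX] give, for constants $\alpha_0,\alpha_1$,
$$\Theta=e^{\alpha_0+\alpha_1t}\sigma(t-t_0),\qquad y_i=\pm(\sigma_i/\sigma)(t-t_0).$$
Thus $\Theta$ and $\Theta\nu$ are entire with the required bound. The zeros of $\Theta$ are simple and form the set $t_0+\mathcal L$. The function $\nu$ has simple poles at these points and no others, is odd about each pole, and is periodic under $2\mathcal L$.

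Let $\zeta$ be time measured from a pole, and let $\mathbf r$ be the residue of $\nu$ there. Since $y_i^2\sim\zeta^{-2}$,
$$\mathbf r^\top\mathbf r=\frac{c_1+c_2+c_3}{c_1c_2c_3}=-1,$$
where the last equality follows from the definition of the $c_i$. So $S(\mathbf r)$ has the eigenvalues $0,1,-1$.

The columns of $W^\top$ solve $\dot a=-S(\nu)a$, and $\zeta S(\nu)$ is holomorphic and even in $\zeta$. For $\lambda=0$ and $\lambda=1$, no number $\lambda+2j$ with $j\ge1$ is an eigenvalue of $-S(\mathbf r)$. The Frobenius method therefore gives convergent solutions $\zeta^\lambda\sum_j\mathbf a_j\zeta^{2j}$ with $\mathbf a_0\ne0$. A third solution is $J\nu$, which has a simple pole. These three solutions have different orders at $\zeta=0$, so they form a basis. Hence $W$ is meromorphic on $\mathbb C$ with at most simple poles on $t_0+\mathcal L$, and $\Theta W$ is entire.

Finally, for each of the two generators $\omega$ of $2\mathcal L$, periodicity of $\nu$ gives $W(t+\omega)=W_\omega W(t)$ with a constant invertible matrix $W_\omega$. So $|W(t)|\le e^{C(1+|t|)}$ outside small discs of fixed radius about the poles. The maximum principle extends the resulting bound for $\Theta W$ into these discs. This proves (H$_2$), and with it Theorem 1. ∎
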